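\documentclass[a4paper,abstracton]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\ba}{\pmb{\alpha}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\lo}{\operatorname{lo}}
\newcommand{\dist}{\operatorname{dist}}

\title{Network Design Under a Single Interdiction Budget: Conditional Inapproximability and Limits of Compact Formulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Under budgeted interdiction uncertainty, an adversary may delete any set of items whose total weight fits into one budget. We study the problem of finding a cheapest subgraph that stays $p$-edge-connected after every such attack, where $p$ is part of the input. The nominal problem has a 2-approximation. We show that the robust problem on $n$ vertices cannot be approximated within $(\log\log n)^{1-\epsilon}$, assuming the Small-Set Expansion Hypothesis and that NP has no randomized quasi-polynomial algorithms. This holds even for outerplanar multigraphs with unary data. A smaller power of $\log\log n$ follows if we only assume that SAT has no randomized subexponential algorithms. We also prove two unconditional results on models whose constraints do not depend on the costs. Linear relaxations of polynomial size have worst-case gap at least $(\log\log n)^{1-\epsilon}$ for infinitely many $n$, and semidefinite relaxations of polynomial size have unbounded gap.
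\end{abstract}

\section{Introduction}\label{sec:introduction}

A network that is optimal as long as all links work can become useless when a few of them fail. Robust optimization guards against this by requiring feasibility in every scenario of an uncertainty set. A central question about any such set is how much of the tractability of the nominal problem it preserves. For the budgeted cost uncertainty of Bertsimas and Sim \cite{BS}, both exact algorithms and approximation guarantees carry over.

Goerigk and Khosravi \cite{GK} introduced a counterpart for cardinality constraints, called budgeted interdiction. Each item $e$ of a ground set $E$ has a positive integer weight $w_e\le B$, and the possible attacks are
\[ \cU=\Big\{\pmb{c}\in\{0,1\}^E : \sum_{e\in E}w_ec_e\le B\Big\}. \]
They proved NP-hardness by a reduction from the partition problem, and deduced that the number of surviving items cannot be maximized approximately. This argument needs large numbers and says nothing about approximating the cost of a robust solution. They also developed five integer programming models and compared their linear relaxations. Four of these were applied to cut-based network design, with 2-edge-connectivity as the test case.

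We study this application for general connectivity requirements. Let $G=(V,E)$ be an undirected multigraph with $n$ vertices, costs $\pmb{d}\ge\pmb{0}$ and set of cuts $\cC$. The robust problem is
\begin{align*}
\min\ & \sum_{e\in E}d_ex_e \tag*{(ROCon)}\\
\text{s.t. } & \sum_{e\in C}(1-c_e)x_e\ge p && \forall C\in\cC,\ \pmb{c}\in\cU\\
& \pmb{x}\in\{0,1\}^E.
\end{align*}
For every $p$, the nominal problem has a 2-approximation \cite{KV}. Its cut relaxation, which can be written compactly using flows, has gap at most 2 \cite{Jain}. We ask whether these two properties survive with some larger constant.

Logarithmic guarantees are known in two prominent cases. For $p=1$, (ROCon) is the capacitated $(B+1)$-edge-connected spanning subgraph problem, which can be approximated within $O(\log n)$ \cite{CCKK} and $O(\log(B+1))$ \cite{BCKS}. If every edge either has weight one or is immune to attacks, we obtain flexible graph connectivity \cite{AHM}. It has an $O(\log n)$-approximation, also with a fixed number of safety tiers \cite{IV,CJK}. Superconstant lower bounds are known when only specified terminals must be connected \cite{CCKK,CGNS}. We are not aware of a published superconstant lower bound for (ROCon), where all cuts have the same requirement.

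We answer the question negatively when $p$ is part of the input.
\begin{itemize}
\item Assume the Small-Set Expansion Hypothesis (SSEH) of \cite{RS} and that NP has no randomized quasi-polynomial algorithms. Then (ROCon) cannot be approximated within $(\log\log n)^{1-\epsilon}$ for any $\epsilon>0$. If we only assume that SAT has no randomized subexponential algorithms, some positive power of $\log\log n$ is still impossible (Theorem~\ref{th:hard}).
\item Without any assumption, there are infinitely many networks on which every cost-independent linear relaxation with at most $n^{\log\log n}$ inequalities has gap at least $(\log\log n)^{1-\epsilon}$ (Theorem~\ref{th:lp}). Cost-independent semidefinite relaxations of polynomial size have unbounded gap (Theorem~\ref{th:sdp}).
\end{itemize}
All of these results hold for outerplanar multigraphs. For the instances we construct, the exponent $1$ is best possible (Proposition~\ref{prop:tight}).

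An example shows where the difficulty comes from. Let $p=3$ and $B=4$. A cut with four edges of weight 3 is safe, and so is a cut with eight edges of weight 1. A cut consisting of half of each has weights $3,3,1,1,1,1$. It is not safe, as the adversary can delete the four light edges. So two halves of safe cuts can form an unsafe cut, which is impossible for $p=1$. We use this effect to let a single budget pick out an arbitrary family of two-edge cuts of a cycle and give each its own residual demand.

The resulting problem is a capacitated covering problem on the paths of a tree. It belongs to the class introduced by Chakrabarty, Grant and K\"onemann \cite{CGK}. The transposed problem, in which paths cover tree edges, has a constant-factor approximation \cite{CGKS}. We show that covering the paths is as hard as testing whether a set system expands, and amplify the gap with almost no loss in the exponent. Hardness of the expansion problem comes from Manurangsi \cite{Man} and Khot \cite{Khot}. Khot and Saket \cite{KS} previously obtained arbitrary constant gaps for it. Our tree lists all histories of an online process, a device also used in graph coloring \cite{KW}. The bounds on formulations combine our reduction with the techniques of \cite{CMM,CLRS,LRS}.

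Section~\ref{sec:complexity} develops the reduction and proves the hardness results. Section~\ref{sec:models} treats linear and semidefinite formulations, and Section~\ref{sec:conclusions} lists open questions. We write $[m]=\{1,\ldots,m\}$, identify solutions with edge sets, and take $\log$ to base 2.

\section{Complexity Analysis}\label{sec:complexity}

\subsection{From Trees to Networks}

An instance of the \emph{tree covering problem} consists of a tree $T$ with positive integer capacities $u_e$ and costs $d_e\ge0$, together with \emph{requests} $(P_j,D_j)$ for $j\in[m]$. Each $P_j$ is a path and each demand $D_j\ge0$ is an integer. The task is
\[ \min\Big\{d(F) : F\subseteq E(T),\ u(F\cap P_j)\ge D_j\ \ \forall j\in[m]\Big\}. \tag*{(TC)} \]
By adding requests with demand zero, we assume that every single edge is the path of some request.

\begin{lemma}\label{lem:embed}
From an instance of (TC) we can construct in polynomial time an instance of (ROCon) on an outerplanar multigraph with $2m$ vertices and edge set $E(T)\cup E_0$. The edges of $E(T)$ keep their costs and the $O(m^2)$ edges of $E_0$ are free. For $F\subseteq E(T)$, the set $F\cup E_0$ is feasible for (ROCon) if and only if $F$ is feasible for (TC). The numbers $p$, $B$ and $w_e$ are polynomially bounded in $m$ and the largest capacity or demand.
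\end{lemma}
\begin{proof}
For an edge set $X$, let $\val(X)$ be the weight that remains after its $p-1$ heaviest edges are discarded, with $\val(X)=0$ if $|X|<p$. This is the least weight of an attack that leaves fewer than $p$ edges of $X$. A solution is therefore feasible if and only if its edges in each cut have $\val>B$. Adding edges does not decrease $\val$.

Attach new leaves $+j$ and $-j$, called terminals, to the two ends of $P_j$. Arrange the $2m$ terminals cyclically in depth-first order. Each edge of $T$ splits the terminals into two nonempty cyclic intervals, and these splits do not cross. Take a cycle whose $2m$ segments correspond to the terminals in this order. Represent $e\in E(T)$ by a chord of weight $u_e$ between the two vertices where its two intervals meet. The chords do not cross, so the graph is outerplanar. The cut through the segments $+j$ and $-j$ contains exactly the chords of $P_j$.

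Let $\Lambda$ be one more than the largest capacity or demand, and set
\[ p=2m+1,\qquad B=(4m+1)\Lambda-1. \]
Replace segment $s\in\{\pm1,\ldots,\pm m\}$ by a bundle of $m+s$ heavy edges of weight $3\Lambda$ and $2(m-s)$ light edges of weight $\Lambda$. Bundle $+j$ receives one extra edge of weight $\Lambda-D_j$. The bundles form $E_0$.

Two bundles $s,s'$ with $\sigma=s+s'$ have $2m+\sigma$ heavy and $4m-2\sigma$ light edges. If $\sigma\ge0$, discarding the $2m$ heaviest of these leaves weight $3\Lambda\sigma+(4m-2\sigma)\Lambda$. If $\sigma<0$, it leaves $4m+|\sigma|$ light edges. In both cases the remaining weight is $(4m+|\sigma|)\Lambda$, which exceeds $B$ unless $\sigma=0$.

Every cut contains at least two bundles, and any three bundles include two with $\sigma\ne0$. So $E_0$ satisfies all cuts except possibly those whose bundles are exactly $+j$ and $-j$. Such a cut has exactly $2m$ heavy edges, and all its other edges are lighter. Its edges in $F\cup E_0$ thus have
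\[ \val=4m\Lambda+(\Lambda-D_j)+u(F\cap P_j). \]
This exceeds $B$ if and only if $u(F\cap P_j)\ge D_j$.
\end{proof}

Adding $E_0$ to a feasible solution keeps it feasible at no cost, so both instances have the same optimal value.

\subsection{Scenario Trees}\label{sec:scenario}

A \emph{set system} consists of a finite set $\Omega$ and a finite family $\cA$ of subsets of $\Omega$, possibly with repetitions. We equip it with probability distributions $\mu$ on $\Omega$ and $\nu$ on $\cA$. For $S\subseteq\Omega$, let $\cA[S]$ be the family of members contained in $S$. The system is \emph{$(\gamma_0,\rho_0)$-expanding} if
\[ \nu(\cF)>\gamma_0\quad\Longrightarrow\quad\mu\Big(\bigcup\cF\Big)\ge\rho_0\qquad\text{for all }\cF\subseteq\cA. \]
Equivalently, $\mu(S)<\rho_0$ implies $\nu(\cA[S])\le\gamma_0$. We build an instance of (TC) that is expensive if the system expands, and cheap if some small set contains many members.

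Fix an integer $\ell\ge1$ and $\rho_0\in(0,1)$. Let $R$ be the complete $M$-ary tree of height $h$, where
\[ h=4\ell,\qquad M=\lceil160\ell/\rho_0\rceil. \]
Its leaves have level $0$. Number its non-root nodes $1,\ldots,K$ in post-order, so that the subtree of $v$ is an interval $\{\lo(v),\ldots,v\}$. A \emph{test} is a tuple $\ba=(\alpha_1,\ldots,\alpha_\ell)\in\cA^\ell$.

Informally, the nodes of $R$ receive random letters from $\Omega\cup\{*\}$ one after the other, where $*$ means that the node is skipped. A planner must decide whether to buy a node before seeing the letters above it. At each leaf, the planner may also pay to switch off tests. Whenever the letters above a leaf match a remaining test, one of their nodes must have been bought.

\paragraph{The tree.} The vertices of $T$ include all words of length at most $K$ over $\Omega\cup\{*\}$. Let $Q=K+1$. For each word $z$ of length $v-1<K$ and each letter $\beta$, there is an edge $(z,z\beta)$. Its capacity is $Q^{K+1-\lo(v)}$ if $\beta\in\Omega$, and $1$ if $\beta=*$. If $v$ is a leaf of $R$, we also attach to $z$ a pendant \emph{test edge} $(z,\ba)$ of capacity $Q^K$ for each test $\ba$.

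\paragraph{The requests.} Let $\lambda$ be a leaf of $R$ and let $y$ be a word with $|y|\ge\lambda$. Its \emph{trace} is the sequence of letters $y_v\ne*$, where $v\le|y|$ runs upwards along the path from $\lambda$ to the root. Let $y_{<\lambda}$ be the prefix of length $\lambda-1$. For each test $\ba$ such that the trace lies in $\alpha_1\times\cdots\times\alpha_\ell$, we create a request with demand $Q^{K+1-\lambda}$. Its path consists of the test edge $(y_{<\lambda},\ba)$ and the edges from $y_{<\lambda}$ to $y$.

A node $v\ge\lambda$ lies on the path from $\lambda$ to the root if and only if $\lo(v)\le\lambda$. Hence the test edge and the $\ell$ edges of the trace each meet the demand alone. The other edges of the path have total capacity at most $KQ^{K-\lambda}$, which is less than the demand. So the request is satisfied if and only if its test edge or one of its trace edges is selected.

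\paragraph{The costs.} Let $Y$ be a random word of length $K$ with independent letters. Each letter is $*$ with probability $1/2$, and is otherwise drawn from $\mu$. For a node $v$ of level $j<h$, put $\pi(v)=1/(hM^{h-j})$. These numbers sum to one. For $|z|=v-1$ and $\beta\in\Omega$, set
\[ d_{(z,z\beta)}=\frac4{\rho_0}\,\pi(v)\Pr[Y_{<v}=z]\,\mu(\beta),\qquad d_{(z,\ba)}=\frac2{M^h}\Pr[Y_{<v}=z]\,\nu^\ell(\ba). \]
Edges with letter $*$ are free. Only the costs depend on $\mu$ and $\nu$.

\begin{lemma}\label{lem:tree}
This instance of (TC) has the following properties.
\begin{enumerate}
\item[(a)] For each $S\subseteq\Omega$ there is a feasible solution, not depending on $\mu$ and $\nu$, of cost exactly $4\mu(S)/\rho_0+2(1-\nu(\cA[S]))^\ell$.
\item[(b)] If the system is $(\gamma_0,\rho_0)$-expanding and $\ell\gamma_0\le1/8$, every feasible solution costs at least $1$.
\end{enumerate}
\end{lemma}
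\begin{proof}
For (a), select all edges with a letter in $S$, and all test edges whose test has no coordinate in $\cA[S]$. If the test edge of a request is not selected, then $\alpha_i\subseteq S$ for some $i$, so the $i$-th trace edge is selected. The cost is as stated.

For (b), fix a feasible solution $F$. For non-root nodes $v$ and leaves $\lambda$, define the random sets
\[ S_v=\{\beta\in\Omega:(Y_{<v},Y_{<v}\beta)\in F\},\qquad U_\lambda=\{\ba:(Y_{<\lambda},\ba)\in F\}. \]
Call $v$ \emph{blocked} if $\mu(S_v)>\rho_0/2$. Let $b_j$ be the probability that a uniformly random node of level $j$ is blocked, and let $\bar b$ be the average of $b_0,\ldots,b_{h-1}$. Let $\bar U$ be the average of $\E[\nu^\ell(U_\lambda)]$ over all leaves. Then
\[ d(F)=\frac4{\rho_0}\sum_v\pi(v)\,\E[\mu(S_v)]+2\bar U\ \ge\ 2(\bar b+\bar U). \]
We show that $\bar b+\bar U\ge1/2$ by measuring how close each test comes to producing a violated request.

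\emph{Progress of a test.} Let $v$ be any node of $R$ and $0\le k\le\ell$. Let $X_k(v)$ be the set of tests $\ba$ for which there are a leaf $\lambda$ in the subtree of $v$ and a test $\ba'\notin U_\lambda$ such that
\begin{itemize}
\item $\ba'$ agrees with $\ba$ in the coordinates $k+1,\ldots,\ell$, and
\item exactly $k$ nodes on the path from $\lambda$ to $v$, not counting $v$, carry a letter other than $*$, and the $i$-th of these from below, $v_i$, satisfies $Y_{v_i}\in\alpha'_i\setminus S_{v_i}$.
\end{itemize}
An element of $X_\ell(v)$ would give a violated request, so $X_\ell(v)=\emptyset$. For a non-root node $v$, the sets $X_k(v)$ and $S_v$ are determined by $Y_{<v}$.

For $k<\ell$, let $\Phi_k(v,\ba)$ be the family of all $\alpha\in\cA$ such that replacing coordinate $k+1$ of $\ba$ by $\alpha$ gives a test in $X_k(v)$. If $v'$ is the parent of $v$, extending the path by one node shows that
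\begin{align}
Y_v=*&\quad\Longrightarrow\quad X_k(v)\subseteq X_k(v'),\label{eq:skip}\\
Y_v\in\Big(\bigcup\Phi_k(v,\ba)\Big)\setminus S_v&\quad\Longrightarrow\quad\ba\in X_{k+1}(v').\label{eq:advance}
\end{align}
Call $\ba$ \emph{rare} at $v$ if $\ba\in X_k(v)$ and $\nu(\Phi_k(v,\ba))\le\gamma_0$ for some $k<\ell$. The family $\Phi_k(v,\ba)$ does not depend on $\alpha_{k+1}$, and $\ba\in X_k(v)$ means that $\alpha_{k+1}$ belongs to it. For every outcome of $Y$, the rare tests thus have measure at most $\ell\gamma_0\le1/8$.

Define the score $s(v,\ba)=1+\max\{k:\ba\in X_k(v)\}$, with $s(v,\ba)=0$ if there is no such $k$. All scores are at most $\ell$. For a non-root node, put $s^+(v,\ba)=s(v,\ba)+1$ if the score is positive, $\ba$ is not rare at $v$, and $v$ is not blocked. Otherwise put $s^+(v,\ba)=s(v,\ba)$.

In the first case, call $v$ \emph{successful} if the premise of \eqref{eq:advance} holds with $k=s(v,\ba)-1$. By expansion, this has probability at least $\frac12(\rho_0-\rho_0/2)=\rho_0/4$, conditioned on $Y_{<v}$. In the second case, call $v$ successful if $Y_v=*$, which has conditional probability $1/2\ge\rho_0/4$. In both cases, success implies $s(v',\ba)\ge s^+(v,\ba)$.

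\emph{From children to their parent.} Fix a test $\ba$, an inner node $v'$ and an integer $k\ge1$. Call a child $v$ of $v'$ a \emph{trial} if $s^+(v,\ba)\ge k$. Let $I_v$ indicate that $v$ is a trial and no earlier child is a successful trial. This is determined by $Y_{<v}$. The events that $I_v=1$ and $v$ is successful are disjoint, so $\sum_v\E[I_v]\le4/\rho_0$. If $s(v',\ba)<k$, no trial is successful, and the number of trials equals $\sum_vI_v$. As there are at most $M$ trials and $4/(\rho_0M)\le1/(40\ell)$, we obtain
\begin{equation}\label{eq:children}
\Pr[s(v',\ba)\ge k]\ \ge\ \frac1M\sum_{v\text{ child of }v'}\Pr[s^+(v,\ba)\ge k]-\frac1{40\ell}.
\end{equation}

\emph{Summing over the levels.} Choose a node of level $j$ uniformly and a test from $\nu^\ell$, independently of $Y$. Let $A_j$ be the probability that the score is positive, and let $E_j$ be the expected score. We have $A_0=1-\bar U$, so \eqref{eq:children} with $k=1$ gives $A_j\ge1-\bar U-j/(40\ell)$. For $j<h$, the expectation of $s^+$ at level $j$ is at least $E_j+A_j-1/8-b_j$. Summing \eqref{eq:children} over $k\in[\ell+1]$ gives
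\[ E_{j+1}-E_j\ \ge\ \frac78-\bar U-b_j-\frac{j+\ell+1}{40\ell}\ \ge\ \frac34-\bar U-b_j. \]
Hence $h/4=\ell\ge E_h-E_0\ge h(3/4-\bar U-\bar b)$, which proves $\bar b+\bar U\ge1/2$.
\end{proof}

\subsection{Amplification}

The size of $T$ is roughly doubly exponential in $\ell$. To reach the exponent $1-\epsilon$, we need a gap that is almost as large as $\ell$. We obtain it from a product construction.

The \emph{$(r,t)$-power} of a set system has ground set $\Omega^r$ with distribution $\mu^r$. Its members are indexed by $\cA^t$ with distribution $\nu^t$, where $(\alpha_1,\ldots,\alpha_t)$ stands for the set $(\alpha_1\cup\cdots\cup\alpha_t)^r$.

\begin{lemma}\label{lem:power}
Let $\kappa,\xi\in(0,1)$ be such that $\gamma_1=(\gamma_0+\xi)\xi^{-\kappa}\le1$. For $t\ge r\ge0$, the $(r,t)$-power of a $(\gamma_0,\rho_0)$-expanding system is $(\kappa^{-r}\gamma_1^{t-r},\rho_0^r)$-expanding.
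\end{lemma}
\begin{proof}
We use induction on $r$. For $r=0$, every member is the whole one-point ground set. Let $r\ge1$, and let $\cF\subseteq\cA^t$ have measure $\phi>\kappa^{-r}\gamma_1^{t-r}\ge\gamma_1^t$. Fixing coordinate $i$ to $\alpha$ gives a slice $\cF_{i,\alpha}\subseteq\cA^{t-1}$. Let $H_i$ be the family of all $\alpha$ whose slice has measure at least $\kappa\phi$.

Suppose that $\nu(H_i)\le\gamma_0$ for all $i$. For a tuple drawn from $\nu^t$, let $L$ count the coordinates with $\alpha_i\notin H_i$. By the definition of $H_i$, we have $\E[L\mid\cF]\le\kappa t$. Jensen's inequality yields
\[ \phi\,\xi^{\kappa t}\le\phi\,\E[\xi^L\mid\cF]\le\E[\xi^L]\le(\gamma_0+\xi)^t, \]
which contradicts $\phi>\gamma_1^t$.

So $\nu(H_i)>\gamma_0$ for some $i$, and therefore $\mu(\bigcup H_i)\ge\rho_0$. For each $\beta\in\bigcup H_i$, choose $\alpha\in H_i$ containing $\beta$. The slice $\cF_{i,\alpha}$ has measure greater than $\kappa^{-(r-1)}\gamma_1^{t-r}$. By induction, its members in the $(r-1,t-1)$-power cover a set $W_\beta$ of measure at least $\rho_0^{r-1}$. The members of $\cF$ cover all the disjoint sets $\{\beta\}\times W_\beta$, whose total measure is at least $\rho_0^r$.
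\end{proof}

Call a triple of rational numbers $(\gamma_0,\gamma,\tau)$ with $0<\gamma_0<\gamma<1<\tau$ \emph{admissible} if $\gamma_1^{\tau-1}<\kappa\gamma^\tau$ for some $\kappa,\xi\in(0,1)$, with $\gamma_1$ as above. This implies $\gamma_1<1$. We use two sources of such triples.
\begin{enumerate}
\item[(A1)] For any $\gamma_0<\gamma$, some $\tau$ is admissible. Choose $\kappa=\xi$ so small that $\gamma_1<\gamma$, and then choose $\tau$ large.
\item[(A2)] For any $\tau>1$, the triple $(\delta,\frac12-\delta,\tau)$ is admissible for all small $\delta>0$. Choose $\kappa=1/2$ and $\xi=\delta$, so that $\gamma_1=2\sqrt\delta$.
\end{enumerate}
Given an admissible triple and an integer $r$, we set
\[ t=\lceil\tau r\rceil,\qquad\ell=\lceil r\gamma^{-t}\rceil,\qquad Z_r=2^{r^2\ell}. \]
Then $(1-\gamma^t)^\ell\le e^{-r}$ and $\log Z_r=\Theta(r^3\gamma^{-\tau r})$. In particular, $\log Z_{r+1}=O(\log Z_r)$.

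\begin{proposition}\label{prop:reduction}
Fix an admissible triple and a rational $\rho_0\in(0,1)$, and let $r$ be sufficiently large. To each set system with $|\Omega|,|\cA|\le N$, where $N\ge2$, we can assign data $(G,\pmb{w},B,p)$ and feasible solutions $F_S$ for $S\subseteq\Omega$. The multigraph $G$ is outerplanar and has between $|\Omega|$ and $N^{Z_r}$ vertices. For all $\mu$ and $\nu$ there are costs $\pmb{d}\ge\pmb{0}$ such that
\begin{equation}\label{eq:cost}
d(F_S)=4\big(\mu(S)/\rho_0\big)^r+2\big(1-\nu(\cA[S])^t\big)^\ell\qquad\forall S\subseteq\Omega,
\end{equation}
and such that the optimal value is at least $1$ if the system is $(\gamma_0,\rho_0)$-expanding. For uniform $\mu$ and $\nu$, the instance can be written down in time $N^{Z_r}$, with the costs scaled to integers and all numbers in unary.
\end{proposition}
\begin{proof}
Apply the construction of Section~\ref{sec:scenario} to the $(r,t)$-power, with parameters $\ell$ and $\rho_0^r$, and then apply Lemma~\ref{lem:embed}. Let $F_S$ be the solution belonging to $S^r$, together with $E_0$. A member $(\alpha_1,\ldots,\alpha_t)$ lies in $S^r$ if and only if all $\alpha_i$ lie in $S$. So Lemma~\ref{lem:tree}(a) gives \eqref{eq:cost}. By admissibility,
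\[ \ell\,\kappa^{-r}\gamma_1^{t-r}=O\Big(r\big(\gamma_1^{\tau-1}/(\kappa\gamma^\tau)\big)^r\Big), \]
which is at most $1/8$ for large $r$. Lemmas~\ref{lem:power} and~\ref{lem:tree}(b) now give the lower bound.

There are at most $(N^r+1)^{K+1}$ words and $N^{t\ell}$ tests, and capacities are at most $(K+1)^K$. For uniform distributions, the costs become integers when multiplied by $(2|\Omega|^r)^K|\cA|^{t\ell}hM^h$ and the numerator of $\rho_0^r$. Thus all sizes, all numbers and the running time are bounded by $N^{K^{O(1)}}$. Finally, $\log K=O(h\log M)=O(r\ell)$, so this bound is at most $N^{Z_r}$ for large $r$.
\end{proof}

Suppose that $1/2\le\rho<\rho_0$, and that some $S$ has $\mu(S)\le\rho$ and $\nu(\cA[S])\ge\gamma$. Then \eqref{eq:cost} is at most $4(\rho/\rho_0)^r+2e^{-r}\le6(\rho/\rho_0)^r$. The gap and the size are related by
\begin{equation}\label{eq:exponent}
(\rho_0/\rho)^r=(\log Z_r)^{a^*-o(1)},\qquad\text{where}\quad a^*=\frac{\ln(\rho_0/\rho)}{\tau\ln(1/\gamma)}.
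\end{equation}

\subsection{Inapproximability}

We rely on two known results.

\paragraph{Bicliques \cite{Man}.} Under SSEH, the following is NP-hard for every $\delta>0$. Given a bipartite graph with $N$ vertices on each side, distinguish whether it has a biclique with at least $(\frac12-\delta)N$ vertices on each side, or none with at least $\delta N$ vertices on each side. This is our only use of SSEH.

\paragraph{The quasi-random PCP \cite{Khot}.} For every $\epsilon>0$ there is a constant $\Delta$, which can be taken arbitrarily large, with the following property. A SAT instance of size $k$ can be reduced in randomized time $2^{O(k^\epsilon)}$ to a set system with uniform distributions whose members have size at most $\Delta$. Its elements are the positions of a proof, and its members are the query sets. If the instance is satisfiable, some $S$ with $\mu(S)=1/2$ has $\nu(\cA[S])\ge(1-O(1/\Delta))2^{1-\Delta}$. Otherwise, every $S$ with $\mu(S)=1/2$ has $\nu(\cA[S])\le2^{-\Delta}+2^{-20\Delta}$.

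\begin{theorem}\label{th:hard}
Consider (ROCon) on outerplanar multigraphs, where $p$ is part of the input and all numbers are given in unary.
\begin{enumerate}
\item[(a)] Under SSEH, it is NP-hard to approximate within any constant.
\item[(b)] Under SSEH, it has no polynomial-time $(\log\log n)^{1-\epsilon}$-approximation for any $\epsilon\in(0,1)$, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(k^{O(\log k)})$.
\item[(c)] If $\mathrm{SAT}\notin\mathrm{BPTIME}(2^{k^\delta})$ for some $\delta>0$, then for some $a>0$ it has no polynomial-time $(\log\log n)^a$-approximation.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix an admissible triple and rational numbers $1/2\le\rho<\rho_0<1$. Consider set systems of size at most $N$ with uniform distributions. Call a system a Yes-instance if some $S$ has $\mu(S)\le\rho$ and $\nu(\cA[S])\ge\gamma$, and a No-instance if it is $(\gamma_0,\rho_0)$-expanding. By Proposition~\ref{prop:reduction}, any approximation ratio below $(\rho_0/\rho)^r/6$ distinguishes the two cases.

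For constant $r$, the reduction is polynomial. Alternatively, choose the largest $r$ with $Z_r\le\log N$. Then $\log Z_r=\Theta(\log\log N)$, the reduction takes time $N^{\log N}$, and $\log\log n\le2\log\log N$. By \eqref{eq:exponent}, a polynomial-time $(\log\log n)^a$-approximation with $0<a<a^*$ distinguishes the two cases in time $N^{O(\log N)}$.

For (a) and (b), start from the biclique problem. Let $\Omega$ be the right side of the graph, and let each left vertex contribute its set of non-neighbors to $\cA$. If a large biclique exists, take $S$ to be the complement of its right side. If there is no biclique with $\delta N$ vertices on each side, any $\delta N$ left vertices have fewer than $\delta N$ common neighbors. The two cases therefore give Yes- and No-instances for
\[ \rho=\tfrac12+\delta,\qquad\gamma=\tfrac12-\delta,\qquad\rho_0=1-\delta,\qquad\gamma_0=\delta. \]
As $\delta\to0$, we have $a^*\to1/\tau$. By (A2), we can choose $\tau$ close to 1 and then $\delta$ small, so that the triple is admissible and $a^*>1-\epsilon$.

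For (c), use the quasi-random PCP with exponent $\delta/3$ and large $\Delta$, and set
\[ \rho=\tfrac12,\qquad\gamma=\tfrac32\,2^{-\Delta},\qquad\rho_0=\tfrac12+\tfrac1{20\Delta},\qquad\gamma_0=\tfrac54\,2^{-\Delta}. \]
A satisfiable formula gives a Yes-instance. For an unsatisfiable formula, consider $S$ with $1/2\le\mu(S)<\rho_0$. A uniformly random subset of $S$ of measure $1/2$ omits each element with probability at most $1/(10\Delta)$. It thus contains each member of $\cA[S]$ with probability at least $9/10$. Hence $\nu(\cA[S])\le\frac{10}9(2^{-\Delta}+2^{-20\Delta})\le\gamma_0$. The same bound holds for smaller sets by monotonicity, so we have a No-instance. Choose $\tau$ by (A1) and let $a=a^*/2$. A $(\log\log n)^a$-approximation would decide SAT in randomized time $2^{O(k^{2\delta/3})}$.
\end{proof}

Large values of $p$ enter only through Lemma~\ref{lem:embed}. If the constraints need not be all the cuts of a graph, then $p=1$ suffices, even when the nominal problem is a linear program.

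\begin{corollary}\label{cor:tu}
The statements of Theorem~\ref{th:hard} also hold for
\[ \min\Big\{\pmb{d}^\intercal\pmb{x} : \sum_{i\in[n]}A_{ji}(1-c_i)x_i\ge1\ \ \forall j\in[m],\ \pmb{c}\in\cU,\quad\pmb{x}\in\{0,1\}^n\Big\}, \]
where $A$ is a totally unimodular 0/1 matrix.
\end{corollary}
\begin{proof}
Use the instance of Section~\ref{sec:scenario} directly, with $w_e=u_e$ and $B=Q^K$. Extend each request path at its last word by a private free edge of weight $B+1-D_j$. Once this edge is selected, some selected edge of the path survives every attack if and only if the request is satisfied. Direct the test edges towards their words, and all other edges away from the empty word. The extended paths are then directed paths in an oriented tree. Their incidence matrix is the transpose of a network matrix, and so is totally unimodular \cite[Section 19.3]{Schrijver}.
\end{proof}

Call an instance of (TC) \emph{sharp} if a request with $D_j>0$ can only be satisfied by selecting an \emph{eligible} edge, that is, some $e\in P_j$ with $u_e\ge D_j$. The instances of Section~\ref{sec:scenario} are sharp. A short version of quasi-uniform sampling \cite{Var,CGKS} shows that they cannot give an exponent above 1.

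\begin{proposition}\label{prop:tight}
Sharp instances of (TC) with at most $n$ edges and $n$ requests have a randomized algorithm with expected polynomial running time and expected ratio $O(\log\log n)$.
\end{proposition}
\begin{proof}
Ignore requests with demand zero. Let $\pmb{x}$ solve the linear program that requires total value at least 1 on the eligible edges of each request. Decompose $T$ recursively at centroids, so that each edge lies in $O(\log n)$ pieces. Split each request at the first centroid on its path, and keep a half whose eligible edges have value at least $1/2$.

Let $k=\lceil\ln n\rceil$. Round each $32kx_e$ independently to an adjacent integer, preserving its expectation, and replace $e$ by that many consecutive copies. By Chernoff's and Markov's inequalities, with constant probability every kept half has at least $k$ eligible copies and all copies together cost $O(k)\,\pmb{d}^\intercal\pmb{x}$. Repeat until this happens.

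Order the copies by capacity, breaking ties in a fixed way. The $k$ largest copies on a kept half are eligible, and we call them its \emph{core}. A core is determined by its centroid and its member farthest from that centroid. So each copy is the farthest member of $O(\log n)$ cores. Select each copy independently with probability $(2\ln k)/k$. A core is missed with probability at most $k^{-2}$, in which case we add its farthest member. The result is feasible, and each copy is used with probability $O((\log k)/k)$.
\end{proof}

\section{Model Formulations}\label{sec:models}

Fix the data $(G,\pmb{w},B,p)$. A \emph{formulation} is a convex set in the variables $\pmb{x}$ and any number of auxiliary variables, whose projection onto $\pmb{x}$ contains all feasible solutions. It is \emph{linear of size $s$} if it is described by $s$ linear inequalities and any number of equations. It is \emph{semidefinite of size $s$} if it is described by a linear matrix inequality of order $s$ and any number of equations. Its \emph{gap} is at most $L$ if, for all $\pmb{d}\ge\pmb{0}$, every point of the formulation has $\pmb{d}^\intercal\pmb{x}$ at least $1/L$ times the optimal value of (ROCon).

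The constraints may depend on $(G,\pmb{w},B,p)$ in any way, and need not be efficiently computable. As in the models of \cite{GK}, the costs appear only in the objective. The results of this section use no complexity assumption.

\subsection{Linear Formulations}

\begin{theorem}\label{th:lp}
For every $\epsilon\in(0,1)$ there are data $(G,\pmb{w},B,p)$, with $G$ outerplanar and $n$ arbitrarily large, for which every linear formulation of size at most $n^{\log\log n}$ has gap at least $(\log\log n)^{1-\epsilon}$.
\end{theorem}
\begin{proof}
We first construct an expanding system that locally appears not to expand, following the approach of Charikar, Makarychev and Makarychev \cite{CMM}. We then hide it in a larger system, using the random restriction argument of Chan, Lee, Raghavendra and Steurer \cite{CLRS}.

\emph{Parameters.} Let $\rho=1/2$, $\gamma=1/2-\delta$, $\rho_0=1-\delta$ and $\gamma_0=\delta$. By (A2), choose $\tau$ and $\delta$ so that the triple is admissible and $a^*>1-\epsilon$. By \cite{LPS}, there are a constant $\Delta\ge4/\delta^2$ and, for infinitely many $q$, a $\Delta$-regular graph $H$ on $[q]$ with girth $\Omega(\log q)$ whose nontrivial eigenvalues have absolute value at most $2\sqrt\Delta$. By the expander mixing lemma, two vertex sets with no edge between them have sizes with product at most $\delta^2q^2$. So the neighborhoods $\Gamma(v)$ form a $(\delta,1-\delta)$-expanding system with uniform distributions.

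Choose the largest $r$ with $Z:=Z_r\le(\log q)^{1/6}$, so that $\log Z=\Theta(\log\log q)$. Put $D=Z^2$ and $\omega=(2\rho_0)^{-r}$. All estimates below hold for sufficiently large $q$. For the set with indicator vector $\pmb{y}\in\{0,1\}^q$, the right-hand side of \eqref{eq:cost} is
\[ f(\pmb{y})=4\rho_0^{-r}\Big(\frac1q\sum_vy_v\Big)^r+2\bigg(1-\Big(\frac1q\sum_v\prod_{i\in\Gamma(v)}y_i\Big)^t\bigg)^\ell. \]
This polynomial has degree at most $\Delta t\ell\le D$, and $0\le f\le f_{\max}:=6\cdot2^r$.

\emph{Local distributions.} Fix a constant $\theta\in(0,1)$ with $\Delta\arccos(\theta^2)/\pi\le\delta$. Define a matrix $\Sigma$ by $\Sigma_{ii}=1$, by $\Sigma_{ij}=\theta^{1+\dist_H(i,j)}$ if $1\le\dist_H(i,j)\le Z$, and by $\Sigma_{ij}=0$ otherwise. We claim that its principal submatrix $\Sigma_I$ is positive semidefinite whenever $|I|\le D$.

Join each pair of vertices of $I$ at distance at most $Z$ by a shortest path. These paths have at most $D^2Z=Z^5$ edges in total, which is less than the girth. So they form a forest $H'$. The matrix with entries $\theta^{\dist_{H'}(i,j)}$ is positive semidefinite, being the covariance matrix of random signs that flip independently along each edge with probability $(1-\theta)/2$. Now $\Sigma_I$ equals $\theta$ times this matrix, plus $1-\theta$ times the identity, plus a matrix with entries of absolute value at most $\theta^Z$. As $D\theta^Z\le1-\theta$, the claim follows.

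For $|I|\le D$, draw a centered Gaussian vector with covariance $\Sigma_I$, and let $y_i$ indicate that coordinate $i$ is positive. These distributions agree on common coordinates. Hence they define a linear functional $\pE$ on polynomials of degree at most $D$, which is a true expectation on each function of at most $D$ coordinates. Each $y_i$ is a fair bit, and adjacent vertices disagree with probability $\arccos(\theta^2)/\pi$. So all bits of a neighborhood equal 1 with probability at least $1/2-\delta=\gamma$. Groups of vertices at mutual distance greater than $Z$ are independent.

Expand the two terms of $f$ as averages over $r$ and $t\ell$ independent uniform vertices, respectively. The probability that two of these vertices are within distance $Z+2$ is at most $(t\ell)^2\Delta^{Z+3}/q\le q^{-1/2}$. In all other cases the corresponding bits or neighborhoods are independent. Therefore
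\begin{equation}\label{eq:pseudo}
\pE[f]\le4\omega+2(1-\gamma^t)^\ell+f_{\max}\,q^{-1/2}\le7\omega.
\end{equation}

\emph{The instance.} Let $W=(q+1)^D$, $m=W^{16}$ and $\eta=W^{-2}$. Apply Proposition~\ref{prop:reduction} to $\Omega=[q]\times[m]$ and the family of all its $\Delta$-element subsets. Then $n\le m^{2\Delta Z}$ and $\log\log n=O(\log Z)$. So $n^{\log\log n}+1\le m^{D/2}$, and \eqref{eq:exponent} gives $1/(8\omega)\ge(\log\log n)^{1-\epsilon}$. It remains to rule out a formulation of size $s$ with $s+1\le m^{D/2}$ and gap at most $1/(8\omega)$. Suppose that one exists.

Consider maps $\varphi:[q]\to\Omega$ with $\varphi(v)\in\{v\}\times[m]$. Each carries the two distributions of $H$ to distributions on the large system, which is then $(\delta,1-\delta)$-expanding. For the resulting costs $\pmb{d}_\varphi$, the optimal value is at least 1. So $\pmb{d}_\varphi^\intercal\pmb{x}\ge8\omega$ is valid for the formulation. If $\sigma\in\{0,1\}^\Omega$ is the indicator of $S$, the solution $F_S$ costs $f(\sigma\circ\varphi)$.

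Fix a point of the formulation above each $F_S$. Let $g_i(\sigma)\ge0$ be the slack of inequality $i$ at this point, and let $g_0=1$. Farkas' lemma gives multipliers $a_i(\varphi)\ge0$ with
\begin{equation}\label{eq:farkas}
f(\sigma\circ\varphi)-8\omega=\sum_{i=0}^sa_i(\varphi)\,g_i(\sigma)\qquad\forall\sigma,\varphi.
\end{equation}
Let $\sigma$ be uniformly random. Drop the functions $g_i$ that vanish identically, and scale the others to have mean 1. Then $\sum_ia_i(\varphi)\le f_{\max}$. Let $\mathcal{G}$ be the event that $g_i(\sigma)\le(s+1)/\eta$ for all $i$. By Markov's inequality, it fails with probability at most $\eta$. Put $\bar g_i=g_i\mathbf{1}_{\mathcal{G}}$.

\emph{Few coordinates matter to each inequality.} For $I\subseteq\Omega$, let $\chi_I(\sigma)=(-1)^{\sum_{j\in I}\sigma_j}$. Call $I$ \emph{large for $i$} if $|I|\le D$ and $|\E[\bar g_i\chi_I]|>\eta$. Choose a maximal family $I_1,\ldots,I_k$ of large sets that is linearly independent over $\mathbb{F}_2$. Their union $J_i$ contains every large set.

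The characters $\chi_{I_j}$ are independent uniform signs. Let $X$ be their sum, each multiplied by the sign of $\E[\bar g_i\chi_{I_j}]$. If $k\ge1$, splitting according to whether $X\le k\eta/2$ and using Hoeffding's inequality gives
\[ k\eta<\E[\bar g_iX]\le\frac{k\eta}2+\frac{s+1}\eta\,k\,e^{-k\eta^2/8}. \]
Hence $k\le8\eta^{-2}\ln(2(s+1)/\eta^2)$, and $|J_i|\le Dk\le8D^2m^{1/4}\ln m\le m^{1/2}$.

For uniformly random $\varphi$, the image contains more than $D$ elements of $J_i$ with probability at most $(|J_i|/m)^{D+1}\le m^{-(D+1)/2}$. By a union bound, we can fix $\varphi$ with $|\varphi^{-1}(J_i)|\le D$ for all $i$.

\emph{The contradiction.} Define a linear functional on functions of $\sigma$ by
\[ \Psi(g)=\sum_{I\subseteq[q],\ |I|\le D}\pE[\chi_I]\;\E[g\,\chi_{\varphi(I)}]. \]
The sum has at most $W$ terms and $|\pE[\chi_I]|\le1$, so $|\Psi(g)|\le W\,\E|g|$. As $f$ has degree at most $D$, applying $\Psi$ to the left-hand side of \eqref{eq:farkas} gives $\pE[f]-8\omega$. By \eqref{eq:pseudo}, this is at most $-\omega$. If we first multiply the left-hand side by $\mathbf{1}_{\mathcal{G}}$, the result is at most $-\omega+W\eta f_{\max}$.

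On the other side, consider $\Psi(\bar g_i)$. The terms with $\varphi(I)\subseteq J_i$ add up to $\pE$ applied to the conditional expectation of $\bar g_i$, given the coordinates in $J_i\cap\varphi([q])$. This is a nonnegative function of at most $D$ coordinates, so these terms have a nonnegative sum. Every other term has absolute value at most $\eta$. Thus $\Psi(\bar g_i)\ge-W\eta$, and \eqref{eq:farkas} yields
\[ -\omega+W\eta f_{\max}\ \ge\ -W\eta f_{\max}. \]
Since $\omega\ge2^{-r}$ and $W\eta=1/W$, this means $W\le12\cdot4^r$. But $W>q$ and $2^r\le\log q$, a contradiction.
\end{proof}

The cut-based models of \cite{GK} have exponential size, as they contain a polynomial-size block with its own auxiliary variables for every cut. The bound applies to all models of this form. The proof uses only solutions containing $E_0$, so we may fix those variables to 1. Then all but $n/2$ cuts are satisfied by every binary choice of the other variables. By convexity, their blocks impose no restriction on the unit cube and can be deleted.

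\subsection{Semidefinite Formulations}

We use the following theorem of Lee, Raghavendra and Steurer \cite[Theorem 1.8]{LRS}. Let $f:\{0,1\}^q\to\mathbb{R}_+$ have sum-of-squares degree at least $D+2$. Consider the matrix with entries $f(\sigma_I)$, whose rows are the $q$-element sets $I\subseteq[m]$ and whose columns are the vectors $\sigma\in\{0,1\}^m$. Its positive semidefinite rank is $\Omega((m/\log m)^{D/4})$, where the constant depends on $f$.

We also use the standard factorization property, see \cite{GPT,LRS}. Given valid inequalities for a semidefinite formulation of size $s$ and points in its projection, the matrix of their slacks has positive semidefinite rank at most $s+1$.

\begin{theorem}\label{th:sdp}
For every constant $L\ge1$ there is an infinite family of data $(G,\pmb{w},B,p)$, with $G$ outerplanar, on which semidefinite formulations with gap at most $L$ have superpolynomial size in $n$.
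\end{theorem}
\begin{proof}
Let $\rho_0=11/20$, $\gamma=1/4$ and $\gamma_0=1/5$, and choose $\tau$ by (A1). Fix a sufficiently large $r$ with $4(10/11)^r+2e^{-r}<1/L$. For each $m$, apply Proposition~\ref{prop:reduction} to the set of literals $\Omega=[m]\times\{0,1\}$ and the family of all its three-element subsets. Then $n\le(2m)^{3Z_r}$.

Let $D\ge3t\ell$ be any constant. Take $1000q$ independent random equations modulo 2 in $q$ variables. Each has three distinct variables and a random right-hand side. Let $\mu$ be uniform on the $2q$ literals. Let $\nu$ choose a uniform equation and then one of its four satisfying assignments, viewed as a set of three literals.

For a fixed $S$ with $\mu(S)<0.55$ and large $q$, the expectation of $\nu(\cA[S])$ is at most $0.55^3+o(1)\le0.17$. By Hoeffding's inequality, $\nu(\cA[S])$ exceeds $0.2$ with probability at most $e^{-1.8q}$. There are $4^q$ sets $S$, so the system is $(\gamma_0,\rho_0)$-expanding with high probability.

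By \cite{Gri,Schoenebeck}, with high probability there is also a linear functional $\pE$ on polynomials of degree $\Omega(q)$ with the following properties. It has $\pE[1]=1$ and is nonnegative on squares. Its value does not change when a polynomial is multiplied by the indicator of an equation, as long as the degree permits. Fix a large $q$ and equations for which both conclusions hold. Let $\operatorname{sat}(\pmb{y})$ be the fraction of equations satisfied by $\pmb{y}$, and put
\[ f(\pmb{y})=4(10/11)^r+2\big(1-(\operatorname{sat}(\pmb{y})/4)^t\big)^\ell-1/L. \]

Place the equations on the variables of a $q$-element set $I\subseteq[m]$, in increasing order. The resulting costs $\pmb{d}_I$ have optimal value at least 1. So $\pmb{d}_I^\intercal\pmb{x}\ge1/L$ is valid for any formulation with gap at most $L$. By \eqref{eq:cost}, its slack at $F_S$ for $S=\{(i,\sigma_i):i\in[m]\}$ is exactly $f(\sigma_I)$. In particular, $f\ge0$. On the other hand,
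\[ \pE[f]=4(10/11)^r+2(1-4^{-t})^\ell-1/L<0, \]
so $f$ has sum-of-squares degree at least $D+2$. The formulation therefore has size $\Omega((m/\log m)^{D/4})$. The family of instances does not depend on $D$, and $D$ was arbitrary.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

Budgeted interdiction has a simple adversary on each individual cut, who just deletes the lightest edges. Across all cuts of a network, one budget can still impose arbitrary demands on a chosen family of cuts. When $p$ is part of the input, this rules out constant-factor approximation under either of the complexity assumptions used above. Unconditionally, it rules out polynomial-size linear or semidefinite relaxations with bounded gap, as long as their constraints do not depend on the costs.

Our networks use values of $p$ that grow with the instance, so the results do not settle (ROCon) for fixed $p$. It would also be interesting to prove the bound $(\log\log n)^{1-\epsilon}$ for semidefinite formulations. Finally, Theorem~\ref{th:hard} uses SSEH only through the biclique problem, so NP-hardness of that gap problem would remove the hypothesis from parts (a) and (b).

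\begin{thebibliography}{99}\small

\bibitem{AHM} D.~Adjiashvili, F.~Hommelsheim, and M.~M\"uhlenthaler. Flexible graph connectivity. \emph{Mathematical Programming}, 192, 2022.

\bibitem{BCKS} I.~Bansal, J.~Cheriyan, S.~Khanna, and M.~Simmons. Improved approximation algorithms for capacitated network design and flexible graph connectivity. In \emph{ICALP}, 2025.

\bibitem{BS} D.~Bertsimas and M.~Sim. Robust discrete optimization and network flows. \emph{Mathematical Programming}, 98, 2003.

\bibitem{CCKK} D.~Chakrabarty, C.~Chekuri, S.~Khanna, and N.~Korula. Approximability of capacitated network design. \emph{Algorithmica}, 72, 2015.

\bibitem{CGK} D.~Chakrabarty, E.~Grant, and J.~K\"onemann. On column-restricted and priority covering integer programs. In \emph{IPCO}, 2010.

\bibitem{CLRS} S.~O. Chan, J.~R. Lee, P.~Raghavendra, and D.~Steurer. Approximate constraint satisfaction requires large LP relaxations. \emph{Journal of the ACM}, 63, 2016.

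\bibitem{CGKS} T.~M. Chan, E.~Grant, J.~K\"onemann, and M.~Sharpe. Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling. In \emph{SODA}, 2012.

\bibitem{CJK} K.~Chandrasekaran, R.~Jiang, and K.~Kalathur. Multi-tier flexible graph connectivity. arXiv:2608.28313, 2026.

\bibitem{CMM} M.~Charikar, K.~Makarychev, and Y.~Makarychev. Integrality gaps for Sherali--Adams relaxations. In \emph{STOC}, 2009.

\bibitem{CGNS} J.~Chuzhoy, A.~Gupta, J.~Naor, and A.~Sinha. On the approximability of some network design problems. \emph{ACM Transactions on Algorithms}, 4, 2008.

\bibitem{GK} M.~Goerigk and M.~Khosravi. Robust combinatorial optimization problems under budgeted interdiction uncertainty. arXiv:2307.08525, 2023.

\bibitem{GPT} J.~Gouveia, P.~A. Parrilo, and R.~R. Thomas. Lifts of convex sets and cone factorizations. \emph{Mathematics of Operations Research}, 38, 2013.

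\bibitem{Gri} D.~Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. \emph{Theoretical Computer Science}, 259, 2001.

\bibitem{IV} S.~Ibrahimpur and L.~A. V\'egh. An $O(\log n)$-approximation algorithm for $(p,q)$-flexible graph connectivity via independent rounding. arXiv:2501.12549. Preliminary version in \emph{IPCO}, 2025.

\bibitem{Jain} K.~Jain. A factor 2 approximation algorithm for the generalized Steiner network problem. \emph{Combinatorica}, 21, 2001.

\bibitem{Khot} S.~Khot. Ruling out PTAS for graph min-bisection, dense $k$-subgraph, and bipartite clique. \emph{SIAM Journal on Computing}, 36, 2006.

\bibitem{KS} S.~Khot and R.~Saket. Hardness of bipartite expansion. In \emph{ESA}, 2016.

\bibitem{KV} S.~Khuller and U.~Vishkin. Biconnectivity approximations and graph carvings. \emph{Journal of the ACM}, 41, 1994.

\bibitem{KW} T.~Krawczyk and B.~Walczak. On-line approach to off-line coloring problems on graphs with geometric representations. \emph{Combinatorica}, 37, 2017.

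\bibitem{LRS} J.~R. Lee, P.~Raghavendra, and D.~Steurer. Lower bounds on the size of semidefinite programming relaxations. In \emph{STOC}, 2015. Full version: arXiv:1411.6317.

\bibitem{LPS} A.~Lubotzky, R.~Phillips, and P.~Sarnak. Ramanujan graphs. \emph{Combinatorica}, 8, 1988.

\bibitem{Man} P.~Manurangsi. Inapproximability of maximum biclique problems, minimum $k$-cut and densest at-least-$k$-subgraph from the small set expansion hypothesis. \emph{Algorithms}, 11, 2018.

\bibitem{RS} P.~Raghavendra and D.~Steurer. Graph expansion and the unique games conjecture. In \emph{STOC}, 2010.

\bibitem{Schoenebeck} G.~Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. In \emph{FOCS}, 2008.

\bibitem{Schrijver} A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem{Var} K.~Varadarajan. Weighted geometric set cover via quasi-uniform sampling. In \emph{STOC}, 2010.

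\end{thebibliography}

\end{document}
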